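# Unbiased Derivative Estimation for Stationary Means at a Cost Linear in the Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded stationary mean of a Markov chain with mixing time $\tau$ can be estimated with a work-variance product of order $\tau$. For its derivative, the unbiased estimator of Wang and Rhee can need order $\tau^2$, however it is tuned. We construct an unbiased derivative estimator on general state spaces that removes the second factor of $\tau$. If the scores are bounded and the transition densities have an envelope of mass $K_*$, its work-variance product is $O(\tau K_*^2\log^3(2\tau K_*))$, using only a simulator and a density oracle. A lower bound for all adaptive algorithms shows that this is optimal up to logarithms when $\tau\gg K_*^2$. With common random numbers in place of densities, the method applies to high-dimensional metastable chains, with no knowledge of the wells. We also prove that sampled transitions and their scores alone cannot give the square-root convergence rate.

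## 1 Introduction

Let $X$ be a Markov chain on a general state space $\mathcal X$ whose kernel $P(\theta)$ depends on a real parameter. Write $\pi(\theta)$ for its invariant distribution and $\gamma(\theta)=\pi(\theta)f$. We study the estimation of

$$\gamma'(\theta_0)=\frac{d}{d\theta}\,\pi(\theta)f\,\Big|_{\theta=\theta_0},$$

the basic input to sensitivity analysis and stochastic optimization of long-run averages. Following [9], we judge an unbiased estimator by the product $W$ of its expected work and its variance.

The classical methods use regeneration [6], pathwise derivatives [5], phantom chains [11], or likelihood ratios over a long horizon [7]. Wang and Rhee [20] recently combined coupling-based debiasing [8, 13] with the coupled estimator of solutions to Poisson's equation [4]. Their estimator is unbiased and is aimed at slowly mixing chains. It accumulates scores over a lag comparable to the coupling time, and then couples the chain to a fixed reference state. Each of these two steps can contribute a factor $\tau$ to $W$. We show that $W\ge\tau^2/2$ on a four-state chain, for every lag, reference state and coupling.

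Finite chains suggest that one can do better. O'Cinneide [14] bounds their stationary sensitivity by the number of states, whatever the mixing time. Formulas and estimators based on passage times between individual states appear in [2, 3, 19]. These need the chain to revisit states, which fails on continuous spaces and takes too long on large discrete ones. Other methods for slow mixing use a known decomposition into fast classes [10] or a coarse Markov state model [18], and involve an approximation. We know of no unbiased estimator on general state spaces with a guarantee linear in $\tau$.

Our main result, Theorem 1, is an unbiased estimator with

$$W\le C\,\tau\,\ell K^2\log^4(2L).$$

Here $\ell$ is a lag and $L$ is the coupling time. The number $K$ measures how many distinguishable $\ell$-step transition laws the chain encounters in $L$ steps. It can be bounded even when no state is ever visited twice. The remaining results describe the reach of this bound.

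* If the transition densities have an envelope of mass $K_*$, we may take $\ell=1$ and $K=K_*$, and no coupling needs to be supplied (Corollary 1).
* For a metastable chain, $\ell$ is governed by the coalescence time inside a well and $K$ by the number of wells (Proposition 2). Section 5 gives a system of $n$ spins with $\tau$ exponential in $n$ and $W\le\tau\,\mathrm{poly}(n)$.
* The order $\tau K_*^2$ cannot be improved when $\tau\gg K_*^2$, even by biased algorithms. Two of the three logarithms in Corollary 1 are necessary, up to iterated logarithms (Theorem 2).
* With sampled transitions and scores alone, the minimax mean squared error from $n$ transitions is at least of order $\log n/(n\log\log n)$, even when $\tau=1$ (Theorem 3).

The new ingredient is an exact way to return to a *transition law* rather than to a state. It is related to the filling scheme of Chacon and Ornstein (see [17]) and to soft local times [15]. Unlike the filling scheme, it needs no marginal distributions or normalizing integrals.

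We assume uniform ergodicity and a bounded $f$, which is more restrictive than the drift setting of [20]. We do not assume reversibility.

Section 2 sets up the model, Section 3 constructs the estimator, and Section 4 studies its efficiency. Section 5 gives examples, and Section 6 contains the proofs.

## 2 Preliminaries

### 2.1 Notations and assumptions

The space $\mathcal X$ is standard Borel. We omit $\theta_0$ from $P,\pi,\gamma,\gamma'$ and put $\bar f=f-\gamma$. We write $\|\mu\|=\sup_B|\mu(B)|$ and $\operatorname{osc}\psi=\sup\psi-\inf\psi$. The letters $C,c$ denote positive universal constants that may change between occurrences.

**Assumption 1.** We have $0\le f\le1$. There is a measurable score $s(x,y)$, which we can evaluate, such that

$$\sup_x\big\|P(\theta,x,dy)-(1+(\theta-\theta_0)s(x,y))P(x,dy)\big\|=o(|\theta-\theta_0|),$$

and $\int e^{\lambda s(x,y)}P(x,dy)\le e^{\lambda^2/2}$ for all $x$ and $\lambda$.

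The score has conditional mean zero, so the last condition holds whenever $|s|\le1$.

**Assumption 2.** A lag $\ell\ge1$ is fixed, and $\tau\le L$ are multiples of $\ell$ with the following properties.

1. $\|P^\tau(x,\cdot)-P^\tau(y,\cdot)\|\le1/2$ for all $x,y$.
2. We can simulate a coupling kernel $\bar P$ of $P$ with itself, at expected cost $O(1)$ per step. From any pair of states the chains meet within $L$ steps with probability at least $1/2$, and then they stay together.

Put $Q=P^\ell$, $M=\tau/\ell$ and $N=L/\ell$. For bounded $\psi$,

$$\operatorname{osc}(Q^j\psi)\le2^{-\lfloor j/M\rfloor}\operatorname{osc}\psi. \tag{2.1}$$

Hence $g=\sum_{j\ge0}Q^j\bar f$ solves $g-Qg=\bar f$ and has $\operatorname{osc}g\le2M$. We use the skeleton representation of [20, Section 3.2], which builds on [16].

**Proposition 1.** *Let $S=\sum_{i<\ell}s(X_i,X_{i+1})$ and $h(x)=\mathbb E_x[S\,g(X_\ell)]$. Then $\gamma'=\pi h$.*

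*Proof.* For $\theta$ near $\theta_0$, the kernel $P(\theta)^\tau$ is a strict contraction in total variation, so $\pi(\theta)$ exists and is unique. Poisson's equation gives $\gamma(\theta)-\gamma=\pi(\theta)(P(\theta)^\ell-Q)g$. Applied to all indicator functions in place of $f$, this shows $\|\pi(\theta)-\pi\|\to0$. By the product rule, $(P(\theta)^\ell-Q)g/(\theta-\theta_0)\to h$ uniformly. ∎

### 2.2 Representing transitions by sets

**Assumption 3.** There are a measure space $(\Omega,m)$, sets $A_x\subset\Omega$ with $m(A_x)=1$, and maps $\varphi(\omega)$ and $S(x,\omega)$, all jointly measurable. If $\omega$ is drawn from $m$ restricted to $A_x$, then $(\varphi(\omega),S(x,\omega))$ has the law of $(X_\ell,S)$ under $\mathbb P_x$. Making such a draw, and testing whether a given $\omega$ lies in a given $A_x$, each cost $O(\ell)$.

There are two natural ways to satisfy this assumption.

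**(a) A density oracle.** Let $P(x,dy)=p(x,y)\mu(dy)$ and $\ell=1$. Take $m=\mu\otimes\mathrm{Leb}$, $A_x=\{(y,u):0<u<p(x,y)\}$ and $\varphi(y,u)=y$. A draw is a transition together with a uniform height. A test is one density evaluation.

**(b) Common random numbers.** Suppose the simulator produces $X_\ell=F_U(x)$ from a random seed $U$. Take $A_x=\{(u,F_u(x))\}$, where $u$ ranges over all seeds, with $\varphi(u,y)=y$ and $m(B)=\mathbb E\,\#\{y:(U,y)\in B\}$. To test $(u,y)\in A_x$, run the simulator from $x$ with seed $u$. In this case $m$ is only used on finite unions of the sets $A_x$.

For a $Q$-chain $\xi$, let $K$ be any number with

$$\sup_x\ \mathbb E_x\,m\big(A_{\xi_0}\cup\dots\cup A_{\xi_{N-1}}\big)\le K. \tag{2.2}$$

In case (a), we say that $P$ has an *envelope of mass $K_*$* if $p(x,y)\le\bar p(y)$ for all $x,y$ and $\int\bar p\,d\mu\le K_*$. Then $K=K_*$ is admissible. In case (b), the measure in (2.2) is the expected number of distinct images of the $N$ states under one fresh random map.

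### 2.3 Unbiased estimation for the stationary mean

We use the lagged construction of [8, 13]. Fix $z_0$, put $Z_0=Z_0'=z_0$, and draw $Z_1\sim P^L(z_0,\cdot)$. For $j\ge1$, obtain $(Z_{j+1},Z_j')$ from $(Z_j,Z_{j-1}')$ by $L$ steps of $\bar P$, stopping once the two coordinates agree. For a randomized procedure $\Psi(z)$, define

$$\mathcal D[\Psi]=\Psi(Z_0)+\sum_{j\ge1}\mathbf 1\{Z_j\ne Z'_{j-1}\}\big(\Psi(Z_j)-\Psi(Z'_{j-1})\big),$$

where each call to $\Psi$ uses fresh randomness.

**Lemma 1.** *Let $\psi(z)=\mathbb E\Psi(z)$, and suppose that $\sup_z\mathbb E(\Psi(z)-\pi\psi)^2\le v$. Then $\mathcal D[\Psi]$ has mean $\pi\psi$ and variance at most $64v$. On average it makes at most five calls to $\Psi$ and does $O(L)$ other work.*

*Proof.* We have $\mathbb P(Z_j\ne Z'_{j-1})\le2^{1-j}$, which gives the work bound. By Minkowski's inequality,
$$\|\mathcal D[\Psi]-\pi\psi\|_{L^2}\le\sqrt v\Big(1+2\sum_{j\ge1}2^{(1-j)/2}\Big)\le8\sqrt v.$$
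The $j$th summand has mean $P^{jL}\psi(z_0)-P^{(j-1)L}\psi(z_0)$, so the mean telescopes to $\pi\psi$. ∎

## 3 Unbiased Derivative Estimator

### 3.1 Solving Poisson's equation with a moving reference

Fix a reference state $x$, and put $\nu=Q(x,\cdot)$ and $\Delta=g-\nu g$. Since $S$ is centered, $h(x)=\mathbb E_x[S\,\Delta(X_\ell)]$.

On a finite space one would run the chain from $X_\ell$ until it returns to $x$. By Kac's formula, the return time averaged over $x\sim\pi$ is at most the number of states. In general we wait instead until the sets $A_y$ along the path have covered most of $A_x$. Signed particles correct the remaining discrepancy exactly.

Put $k=4\lceil28\log(2N)\rceil$. A **round** started at $y$ has three steps.

1. Set $Y_0=y$. For $u=0,1,\dots$, draw $\omega_u$ from $A_{Y_u}$ and set $Y_{u+1}=\varphi(\omega_u)$. Let
$$n_u(\omega)=\#\{w<u:\omega\in A_{Y_w}\}.$$
Step $u$ is a *hit* if $\omega_u\in A_x$ and $n_u(\omega_u)<k$. Stop as soon as there have been $3k/4$ hits or $N$ steps. Let $T$ be the number of steps and $J$ the number of hits. The round is *complete* if $J=3k/4$.

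2. Draw $I$ uniformly from $\{1,\dots,3k/4\}$. If $I\le J$, let $\sigma$ be the number of steps up to and including the $I$th hit, and with probability $1/4$ create a child of sign $+$ at $Y_\sigma$. If $I>J$, put $\sigma=T$ and create a child of sign $+$ at $Y_\sigma$.

3. Draw $\omega^*$ from $A_x$. With probability $(1-n_T(\omega^*)/k)^+$, create a child of sign $-$ at $\varphi(\omega^*)$.

The condition $n_u(\omega_u)<k$ is checked only when $\omega_u\in A_x$. We check it by testing $A_{Y_{u-1}},A_{Y_{u-2}},\dots$ in this order, stopping at the $k$th success.

For a centering constant $\beta$, define recursively

$$G_x^\beta(y)=\sum_{u<\sigma}\big(f(Y_u)-\beta\big)+\sum_{\text{children}}(\text{sign})\cdot(\text{value}).$$

If the round is complete, the value of a child at $y'$ is an independent copy of $G_x^\beta(y')$. Otherwise we use the estimator of [4]. That is, we draw $Z\sim\nu$, run the $\ell$-skeleton of $\bar P$ from $(y',Z)$ until the chains meet, and sum the differences of $f$.

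The simulated paths do not depend on $\beta$. Therefore

$$G_x^\beta(y)=G_x^\gamma(y)-(\beta-\gamma)D_x(y), \tag{3.1}$$

where $D_x(y)$ is the signed sum of $\sigma$ over all rounds.

For the analysis we also consider rounds with a time limit $n\le N$ and the same $k$. Let $t_n(x,y)$ be the mean of $T$ for such a round, and let $a_n(x)=\int Q(x,dy)\,t_n(x,y)$. Both lie in $[1,n]$ and are nondecreasing in $n$.

**Lemma 2.** *Statements (i) and (ii) hold for every time limit.*

*(i) For bounded $\psi$, $\ \mathbb E\psi(Y_\sigma)=\nu\psi+\mathbb E\sum_{\text{children}}(\text{sign})\,\psi(\text{child})$.*

*(ii) Each round starts at most $3/4$ new rounds on average. For $\psi\ge0$, the whole recursion started at $y$ satisfies*
$$\mathbb E\sum_{\text{rounds}}\psi(\text{starting state})\le\psi(y)+6\nu\psi. \tag{3.2}$$

*(iii) With time limit $N$, the expected work of one round, including any couplings, is at most $Ck\ell\,t_N(x,y)$.*

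The next lemma replaces Kac's formula. It says that the average length of a round does not involve the mixing time.

**Lemma 3.** *For every $n\le N$, $\ \sup_z\sum_{v<n}Q^va_n(z)\le17\,nkK$.*

**Lemma 4.** *Put $e_n(y)=t_n(x,y)+a_n(x)$. Then $\mathbb EG_x^\gamma(y)=\Delta(y)$, and*
$$|\Delta(y)|\le Ce_M(y),\qquad\mathbb EG_x^\gamma(y)^2\le CMe_N(y),$$
$$|\mathbb ED_x(y)|\le Ce_N(y),\qquad\mathbb ED_x(y)^2\le CNe_N(y).$$

The three lemmas are proved in Sections 6.1–6.3.

### 3.2 Averaging and debiasing

Put $r=\lceil N/(kK)\rceil$. To compute $\Psi^\beta(z)$, run a $Q$-chain $\xi_0=z,\dots,\xi_{N-1}$, and then repeat the following $r$ times independently. Choose $v$ uniformly from $\{0,\dots,N-1\}$, draw a fresh $\omega$ from $A_{\xi_v}$, and compute

$$S(\xi_v,\omega)\,G^\beta_{\xi_v}(\varphi(\omega)).$$

Return the average of the $r$ values.

Let $\hat\gamma=\mathcal D[\Psi_0]$, where $\Psi_0(z)=N^{-1}\sum_{v<N}f(\xi_v)$. With fresh randomness, our estimator is

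$$H=\mathcal D[\Psi^{\hat\gamma}].$$

It does not use $\tau$. The score enters only linearly, so for a vector parameter one simulation estimates all partial derivatives.

**Theorem 1.** *Under Assumptions 1–3, $H$ is unbiased for $\gamma'$. Its expected work is at most $CL\log(2L)$, and its variance is at most $C(\tau/L)\,\ell K^2\log^3(2L)$. Thus*
$$W\le C\,\tau\,\ell K^2\log^4(2L).$$
*If $\ell=1$ and $|s|\le1$, one logarithm can be removed from the variance and from $W$.*

The proof is in Section 6.4. The choice of $r$ affects efficiency but not unbiasedness.

## 4 Efficiency Analysis and Parameter Selections

**With a density oracle.** The oracle provides a coupling, so only the mixing condition remains.

**Corollary 1.** *Suppose that Assumption 1 and part 1 of Assumption 2 hold, and that $P$ has an envelope of mass $K_*$. Take $\ell=1$, $K=K_*$ and $L=(\tau+1)\lceil6K_*\rceil$. Then $H$ can be computed from a simulator and evaluations of $f$, $p$ and $s$, and*
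$$W\le C\,\tau K_*^2\log^4(2\tau K_*).$$
*If $|s|\le1$, the exponent of the logarithm is $3$.*

**With common random numbers.** Here the lag should be set by the time needed to coalesce inside a well, which can be exponentially smaller than the coupling time.

**Proposition 2.** *Suppose that among any $\kappa+1$ distinct states, driven by common random numbers, at least two coalesce within $\ell_0$ steps with probability at least $\alpha$. If $\ell\ge\ell_0\lceil\alpha^{-1}(\kappa+1)\log N\rceil$, then $K=\kappa+1$ satisfies (2.2).*

**Comparison with a fixed reference state.** In [20, Section 4], the long-run work-variance product at lag $\lambda$ is $(\lambda+2\mathbb E\tau_{\pi,z})$ times the asymptotic variance of the averaged terms. Here $\tau_{\pi,z}$ is the meeting time of chains started from $\pi$ and from the reference state $z$.

**Proposition 3.** *For every integer $\tau\ge1$ there is a four-state family with $|s|\le1$, $K_*=2$ and mixing time at most $\tau$, on which this product is at least $\tau^2/2$ for every lag, reference state and coupling.*

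On the same family, Corollary 1 gives $O(\tau\log^3(2\tau))$.

**Lower bounds.** Let $\mathcal C(\tau,K_*)$ be the class of finite-state families, with $|\theta|\le1/2$ and $\theta_0=0$, that satisfy the hypotheses of Corollary 1 with $|s|\le1$. An algorithm is told the state space and $f$. A *call* is either a sample from $P(\theta,x,\cdot)$ or an evaluation of $P(\theta,x,y)$ and its derivative. The arguments may be chosen adaptively, and the output may be biased.

**Theorem 2.** *Let $K_*\ge6$, let $\rho=\tau/K_*^2$ exceed a universal constant, and let $n\ge\tau$. If an algorithm makes at most $n$ calls on average on every member of $\mathcal C(\tau,K_*)$, then on some member its mean squared error is at least*
$$c\,\frac{\tau K_*^2}{n}\Big(\frac{\log\rho}{\log\log\rho}\Big)^2.$$

By averaging replications, the same bound without the factor $1/n$ holds for the worst-case work times the worst-case variance of any unbiased estimator. For $6\le K_*\le\tau^{0.49}$, Corollary 1 is therefore optimal within a factor $O(\log\tau\,(\log\log\tau)^2)$.

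The membership tests in Assumption 3 cannot simply be dropped.

**Theorem 3.** *Suppose an algorithm knows $f$ and all likelihood ratios $P(\theta,x,y)/P(0,x,y)$, but can otherwise only request fresh samples from $P(\theta,x,\cdot)$, at arguments of its choice. Suppose it takes at most $n$ samples on average on every member of $\mathcal C(1,3/2)$, with $n$ large. Then on some member its mean squared error is at least*
$$c\,\frac{\log n}{n\log\log n}.$$
*In particular, no such algorithm is unbiased with bounded work and variance on this class.*

With the density oracle, the mean squared error on the same class is $O(1/n)$. The proofs for this section are in Sections 6.5–6.7.

## 5 Transition Kernels Represented by Neural Networks

### 5.1 Gaussian dynamics models

Let $X_{t+1}=b_\theta(X_t)+\varsigma\zeta_{t+1}$ in $\mathbb R^d$, with standard Gaussian noise $\zeta$. Suppose that $|\partial_\theta b|\le\varsigma$ and that $\partial_\theta^2b$ is bounded, so that Assumption 1 holds for any $f$ with values in $[0,1]$.

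If $b$ is a network with a linear output and $j$ bounded units in its last hidden layer, its values lie in a $j$-dimensional cube, say of side $R$. Integrating the supremum of the Gaussian densities over this cube gives

$$K_*\le\Big(1+\frac{R}{\varsigma\sqrt{2\pi}}\Big)^j,$$

whatever the dimension $d$. If $b$ has several attracting fixed points, $\tau$ can be exponential in $R^2/\varsigma^2$. On the other hand, the overlap of two Gaussian rows gives $\log\tau\le C(1+jR^2/\varsigma^2)$. For fixed $j$, Corollary 1 thus gives $W\le\tau\cdot\mathrm{poly}(1+R/\varsigma)$.

### 5.2 Bistable opinion dynamics

Let $x\in\{-1,1\}^n$ with $n$ large and odd. At each step, choose a uniform site $i$ and a uniform $U\in[0,1]$, and set $x_i=+1$ exactly when $U<q_i(\theta,x)$. The functions $q_i$ may be the outputs of a network. Assume the following at $\theta_0$.

* The derivatives satisfy $|\partial_\theta q_i|\le0.01$.
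* We have $q_i\in[0.9,0.99]$ when the majority is positive, and $q_i\in[0.01,0.1]$ when it is negative.
* If $x$ and $y$ have the same majority, then $\sum_i|q_i(x)-q_i(y)|$ is at most half their Hamming distance.

Let $j$ be the number of positive spins. For $n/2<j\le0.6n$, it rises with probability at least $0.36$ and falls with probability at most $0.06$. So $6^{(n-1)/2-j}$ is a supermartingale in this range. Above the range it increases by at most $5\cdot6^{-n/10}$ per step. By symmetry, either majority is lost within $t$ steps with probability at most $1/6+5t\,6^{-n/10}$. In particular, $\tau\ge c\,6^{n/10}$.

Among any three states, two have the same majority. While they keep it, their expected Hamming distance contracts by a factor $1-1/(2n)$ per step. They therefore coalesce within $\ell_0=\lceil2n\log(16n)\rceil$ steps with probability at least $1-1/3-1/16-o(1)\ge1/2$.

Any two states coalesce within $n$ steps with probability at least $(100e)^{-n}$, because all sites may be set to $+1$. So we may take $\log L=O(n)$. Proposition 2 gives $K=3$ with $\ell=O(n^2\log n)$, and Theorem 1 gives

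$$W\le C\,\tau\,n^6\log n.$$

## 6 Proofs

### 6.1 Proof of Lemma 2

Given the past, $\omega_u$ is uniform on $A_{Y_u}$. For each $\omega$,
$$\sum_{u<T}\mathbf 1\{\omega\in A_{Y_u},\ n_u(\omega)<k\}=n_T(\omega)\wedge k.$$
Consequently

$$\mathbb E\sum_{\text{hits }u}\psi(Y_{u+1})=\mathbb E\int_{A_x}(n_T\wedge k)\,\psi\circ\varphi\,dm. \tag{6.1}$$

In particular, the number $J_u$ of hits in the first $u$ steps has compensator $\Gamma_u=\int_{A_x}(n_u\wedge k)\,dm\le k$.

(i) Given the path, each hit is selected and produces no positive child with probability $\frac4{3k}\cdot\frac34=\frac1k$. In all other cases there is a positive child at $Y_\sigma$. So $\mathbb E\psi(Y_\sigma)$, minus the expected value of $\psi$ at the positive child, is $1/k$ times (6.1). The expected value of $\psi$ at the negative child is
$$\mathbb E\int_{A_x}\Big(1-\frac{n_T\wedge k}{k}\Big)\psi\circ\varphi\,dm.$$
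Here an absent child contributes zero. The two quantities add up to $\nu\psi$.

(ii) Only children of complete rounds start new rounds. Such a positive child has probability at most $1/4$. By (6.1), its mean measure is at most $\frac14\cdot\frac4{3k}\cdot k\nu=\nu/3$.

Such a negative child has mean measure at most $\nu$. Its probability is
$$\mathbb E\big[\mathbf 1\{J=3k/4\}(1-\Gamma_T/k)\big]\le\frac14+\frac{\mathbb E|J-\Gamma_T|}{k}\le\frac14+\frac1{\sqrt k}\le\frac12,$$
since $\mathbb E(J-\Gamma_T)^2\le\mathbb E\Gamma_T\le k$.

Thus the expected total number of rounds is at most $4$. Each round starts new rounds with mean measure at most $4\nu/3$, and (3.2) follows.

(iii) Apart from the backward scans and the couplings, a round makes $O(T)$ draws and tests. Let $b_u(\omega)$ be the length of the scan at step $u$ when $\omega_u=\omega$. The expected total length of the scans is
$$\mathbb E\int_{A_x}\sum_{u<T}\mathbf 1\{\omega\in A_{Y_u}\}\,b_u(\omega)\,m(d\omega).$$
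Fix $\omega$ and an index $w<T$. Among the indices $u>w$ with $\omega\in A_{Y_u}$, only the first $k$ scan back as far as $w$. The inner sum is therefore at most $kT$.

An incomplete round has $T=N$, so it has probability at most $t_N(x,y)/N$. It runs at most two couplings, each of mean length at most $2N$ skeleton steps. ∎

### 6.2 Proof of Lemma 3

Generate a $Q$-chain $\xi$ from $z$ by draws from the sets $A_{\xi_v}$. For each $v<n$, consider the round with reference $\xi_v$ and time limit $n$ that is driven by $Y_u=\xi_{v+1+u}$ and the corresponding draws. Its length $T_v$ has mean $Q^va_n(z)$.

Say that $v$ is *active at time $t$* if $v<t\le v+T_v$. Only times $t<2n$ occur. At an active time the round has so far had fewer than $3k/4$ hits, and their compensator is
$$\Gamma_{v,t}=\int_{A_{\xi_v}}k\wedge\#\{w:v<w<t,\ \omega\in A_{\xi_w}\}\ m(d\omega).$$

Call $v$ *unlucky* if it is active at some $t$ with $\Gamma_{v,t}\ge7k/8$. In each round, $(6/7)^{J_u}e^{\Gamma_u/7}$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives
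$$\mathbb P(v\text{ is unlucky})\le(7/6)^{3k/4}e^{-k/8}\le e^{-k/110}\le1/N.$$

Now fix $t$ and $\omega$. List the indices $v<t\wedge n$ with $\omega\in A_{\xi_v}$ in decreasing order. For the $i$th of them, the count inside $\Gamma_{v,t}$ is at least $i-1$. With $U=m\big(\bigcup_{v<n}A_{\xi_v}\big)$, it follows that
$$\sum_{v<t\wedge n}(k-\Gamma_{v,t})\le U\sum_{i\ge1}(k-i+1)^+\le k^2U.$$
So at most $8kU$ indices have $\Gamma_{v,t}<7k/8$. Summing over $t$,
$$\sum_{v<n}T_v\le16nkU+n\cdot\#\{\text{unlucky }v\}.$$
The right side has mean at most $16nkK+n$. ∎

### 6.3 Proof of Lemma 4

**Stopped sums.** If $Y$ is a $Q$-chain in some filtration and $\sigma$ is an integrable stopping time, then

$$\mathbb E\Big(\sum_{u<\sigma}\bar f(Y_u)\Big)^2\le50M\,\mathbb E\sigma. \tag{6.2}$$

Indeed, the variables
$$d_j=\sum_{u=jM}^{(j+1)M-1}\bar f(Y_u)+g(Y_{(j+1)M})-g(Y_{jM})$$
are martingale differences bounded by $3M$. Hence $Z=\sum_{j\ge1}\mathbf 1\{\sigma>jM\}d_j$ satisfies $\mathbb EZ^2\le9M\,\mathbb E\sigma$. The sum in (6.2) differs from $Z$ by at most $4(\sigma\wedge M)$. When $\sigma>M$, this accounts for the first block, the overshoot of the last block, and one difference of values of $g$. Since $(\sigma\wedge M)^2\le M\sigma$, (6.2) follows.

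**The bound on $\Delta$.** Reveal $I$ at the start of a round, so that $\sigma$ is a stopping time. Optional stopping, Lemma 2(i) and $\nu\Delta=0$ give, for every time limit,

$$\Delta(y)=\mathbb E\Big[\sum_{u<\sigma}\bar f(Y_u)+\sum_{\text{children}}(\text{sign})\,\Delta(\text{child})\Big]. \tag{6.3}$$

Write $\sum'$ for the sum over children if the round is complete, and for the empty sum otherwise. Use (6.3) with time limit $M$. We have $|\Delta|\le2M$, and the round is incomplete with probability at most $t_M(x,y)/M$. Therefore
$$|\Delta(y)|\le5t_M(x,y)+\mathbb E{\sum}'|\Delta(\text{child})|.$$
Iterate this inequality. The remainder tends to zero by Lemma 2(ii), and (3.2) gives $|\Delta(y)|\le30e_M(y)$. Using $|\Delta|\le2M$ again,

$$\Delta(y)^2\le CMe_N(y),\qquad\nu(\Delta^2)\le CMa_N(x). \tag{6.4}$$

**Moments of $G^\gamma_x$.** Return to time limit $N$. Let $R$ be the direct contribution of a round. It consists of $\sum_{u<\sigma}\bar f(Y_u)$ and, if the round is incomplete, the signed values of its couplings.

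A coupling started from a child at $y'$ has mean $\Delta(y')$, by optional stopping in each coordinate. Its second moment is at most $CMN$, by (6.2). Since an incomplete round has probability at most $t_N(x,y)/N$, we get $\mathbb ER^2\le CMt_N(x,y)$. By (6.3), the variable
$$\eta=R+{\sum}'(\text{sign})\,\Delta(\text{child})-\Delta(y)$$
is centered. The children in $\sum'$ have mean measure at most $4\nu/3$, so
$$\mathbb E\eta^2\le CMt_N(x,y)+C\nu(\Delta^2).$$

The recursion is almost surely finite. Give each round the product of the signs along its ancestry. By telescoping, $G_x^\gamma(y)-\Delta(y)$ is the signed sum of $\eta$ over all rounds. In breadth-first order these terms are martingale differences. By (3.2) and (6.4), their second moments sum to at most $CMe_N(y)$. Together with (6.4), this proves the claims about $G^\gamma_x$.

**Moments of $D_x$.** By (3.2), $|\mathbb ED_x(y)|\le t_N(x,y)+6a_N(x)\le7N$. So (6.4) holds with $\mathbb ED_x$ and $N$ in place of $\Delta$ and $M$. Repeat the martingale argument with $R=\sigma$, for which $\mathbb ER^2\le Nt_N(x,y)$. ∎

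### 6.4 Proof of Theorem 1

Put $\Lambda=kK$ and $b^2=4\ell\log(2L)$. Assumption 1 gives $\mathbb P_x(|S|>t)\le2e^{-t^2/(2\ell)}$, and hence $\mathbb E_xS^4\le16\ell^2$. By Cauchy–Schwarz, $\mathbb E_x[S^2;|S|>b]\le3/N$. Since $e_n\le2N$ and $\nu e_n=2a_n(x)\ge2$,

$$\mathbb E_x\big[|S|^i\,e_n(X_\ell)\big]\le Cb^ia_n(x),\qquad i=1,2.$$

If $\ell=1$ and $|s|\le1$, this holds with $b=1$.

Let $V(x)=S(x,\omega)G_x^\gamma(\varphi(\omega))$, with $\omega$ drawn from $A_x$. By Lemma 4,

$$\mathbb EV(x)=h(x),\qquad|h(x)|\le Cb\,a_M(x),\qquad\mathbb EV(x)^2\le Cb^2Ma_N(x).$$

**Sampling noise.** Given the path $\xi$, the mean of $\Psi^\gamma(z)$ is $N^{-1}\sum_{v<N}h(\xi_v)$. By Lemma 3, its expected conditional variance is at most
$$Cb^2M\Lambda/r\le Cb^2\Lambda^2M/N.$$

**Fluctuations of the path.** Lemma 3 with $n=M$ gives $\sum_{v<M}Q^v|h|\le BM$, where $B=Cb\Lambda$. Integrating against $\pi$ gives $|\pi h|\le B$. Thus $\bar h=h-\pi h$ satisfies $\sum_{v<M}Q^v|\bar h|\le2BM$.

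For any $n$, split $\sum_{v<n}Q^v\bar h$ into blocks of length $M$. The $j$th block is $Q^{jM}$ applied to a function with $\pi$-mean zero and oscillation at most $4BM$. By (2.1), $|\sum_{v<n}Q^v\bar h|\le8BM$. The Markov property now gives
$$\mathbb E_z\Big(\sum_{v<N}\bar h(\xi_v)\Big)^2\le2\sum_{v<N}\mathbb E_z\Big[\bar h(\xi_v)\sum_{u<N-v}Q^u\bar h(\xi_v)\Big]\le2\cdot4BN\cdot8BM.$$

Combining the two bounds with Proposition 1,

$$\sup_z\mathbb E\big(\Psi^\gamma(z)-\gamma'\big)^2\le Cb^2\Lambda^2M/N. \tag{6.5}$$

The $\pi$-average of $\mathbb E\Psi^\gamma(z)$ is $\pi h=\gamma'$.

**Estimated centering.** Let $\Psi^D$ be the same procedure with $D_x$ in place of $G_x^\gamma$. By Lemma 4, the preceding argument applies with $N$ in place of $M$. The $\pi$-average of $\mathbb E\Psi^D(z)$ is then at most $Cb\Lambda$ in absolute value, and the second moment about it is at most $Cb^2\Lambda^2$. Lemma 1 gives $\mathbb E\,\mathcal D[\Psi^D]^2\le Cb^2\Lambda^2$.

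By (6.2) and Lemma 1, $\hat\gamma$ has mean $\gamma$ and variance at most $CM/N$. By (3.1),
$$H=\mathcal D[\Psi^\gamma]-(\hat\gamma-\gamma)\,\mathcal D[\Psi^D],$$
where $\hat\gamma$ is independent of the pair $(\mathcal D[\Psi^\gamma],\mathcal D[\Psi^D])$. Lemma 1 and (6.5) now show that
$$\mathbb EH=\gamma',\qquad\operatorname{Var}H\le Cb^2k^2K^2\,\tau/L.$$

**Work.** By Lemma 2, computing $V(x)$ takes expected work at most $Ck\ell\,a_N(x)$. By Lemma 3 and $a_N\le N$, one call to $\Psi^\beta$ takes expected work at most
$$CN\ell+Ck\ell\,r\min(\Lambda,N)\le CkL.$$
Lemma 1 and $k\le C\log(2L)$ complete the proof. ∎

### 6.5 Proofs of Corollary 1 and Propositions 2 and 3

*Proof of Corollary 1.* Use the standard maximal coupling. From $(x,y)$, draw $\omega$ from $A_x$. If $\omega\in A_y$, both chains make the *common move* to $\varphi(\omega)$. Otherwise the second chain draws from $A_y$ until its draw falls outside $A_x$. The expected number of draws is at most two.

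Compare this with two independent chains, which draw $\omega$ and $\omega'$. Say that they have a *contact* if $\omega\in A_y$ or $\omega'\in A_x$. With $d=m(A_x\cap A_y)$, a contact has probability between $d$ and $2d$, while a common move has probability $d$.

On the event of no contact, the law of $(\omega,\omega')$ is $m|_{A_x\setminus A_y}\otimes m|_{A_y\setminus A_x}$. For $d<1$, the coupling's law on the event of no common move is this measure divided by $1-d$, which is larger. So the probability of a first common move at step $t$ is at least half the probability of a first contact at step $t$.

The laws of the independent chains at time $\tau$ both dominate a measure $\chi$ of mass at least $1/2$. By Cauchy–Schwarz on the region under the envelope, a contact at step $\tau+1$ has probability at least
$$\iint m(A_x\cap A_y)\,\chi(dx)\chi(dy)=\int\chi\{x:\omega\in A_x\}^2\,m(d\omega)\ge\frac1{4K_*}.$$
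The coupled chains therefore meet within $\tau+1$ steps with probability at least $1/(8K_*)$. They meet within $L$ steps with probability at least $1-e^{-3/4}>1/2$. Apply Theorem 1. ∎

*Proof of Proposition 2.* Consider $D$ distinct states and put $e=(D-\kappa)^+$. Form $\lfloor D/(\kappa+1)\rfloor$ disjoint groups of size $\kappa+1$. The number of groups lies between $e/(\kappa+1)$ and $e$. In $\ell_0$ steps, each group loses a state with probability at least $\alpha$. So the mean of $e$ contracts by the factor $1-\alpha/(\kappa+1)$. Starting from at most $N$ states, it is at most $1$ after $\ell$ steps. ∎

*Proof of Proposition 3.* The state is $(w,s)\in\{0,1\}\times\{-1,1\}$, and $f=w$. At each step, $w$ is redrawn uniformly with probability $1/\tau$. Independently, $s$ is always redrawn with mean $\theta$. At $\theta_0=0$ the score is the new value of $s$, and the claims about $K_*$ and the mixing time are immediate.

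Put $q=1-(1-1/\tau)^\lambda$, so that $q^2\le q\le\lambda/\tau$. Given the main chain, each term averaged in [20] has conditional mean $S\cdot(w-w_z)/q$, where $S$ is the sum of the $\lambda$ scores in its block. These conditional means are uncorrelated and have variance $\lambda/(2q^2)\ge\tau/2$. So the asymptotic variance is at least $\tau/2$.

With probability $1/2$ we have $w\ne w_z$. The coupling inequality then gives $\mathbb E\tau_{\pi,z}\ge\frac12\sum_{t\ge0}(1-1/\tau)^t=\tau/2$. ∎

### 6.6 Proof of Theorem 2

**A testing principle.** Both lower bounds use the following form of Le Cam's method. Suppose that under two priors on the class we have $\gamma'\ge d$ and $\gamma'\le-d$ respectively, each with probability at least $0.99$. Suppose also that the transcripts of the algorithm, aborted after $100n$ calls, are within total variation $3/4$. Then its worst-case mean squared error exceeds $d^2/100$.

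Indeed, otherwise Markov's inequality shows that the sign of the output identifies the prior with error at most $0.03$. This would force total variation at least $0.94$.

**The family.** Put
$$w=\lfloor K_*/2\rfloor,\qquad\eta=\frac{4w^2}\tau\le\frac1\rho,\qquad j=\Big\lfloor\frac{\log\rho}{2\log\log\rho}\Big\rfloor,\qquad q=\eta^{1/j}.$$
For large $\rho$ we have $q\le(\log\rho)^{-2}\le1/(4j)$. A state has three coordinates.

* A *cell* in $\{1,\dots,B\}$ is redrawn uniformly at every step. Each cell has a fixed label in $\{-1,0,1\}$.
* A *driver* takes the value $0$ or a value $(\pm,a)$ with $1\le a\le j$. From $0$ it moves to $(\pm,1)$ with probability $q(1\pm\theta)$. From $(\pm,a)$ with $a<j$ it moves to $(\pm,a+1)$ with probability $q(1\pm\theta)$. In all other cases it moves to $0$.
* A *level* $i\in\{1,\dots,w\}$ is pushed by $\pm1$ when the driver leaves $(\pm,j)$. It is pushed by the label of the current cell when the driver goes from $0$ to $0$. Pushes beyond the boundary are ignored.

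Let $f=(i-\bar\imath)^2/w^2$, where $\bar\imath=(w+1)/2$.

Every labeling gives a member of $\mathcal C(\tau,K_*)$. The kernel is affine in $\theta$ with $|s|\le1$, and $\sum_y\max_xP(x,y)\le w(1+2jq)\le K_*$.

For the mixing time, use common new cells, and run two drivers independently until both are at $0$. This takes at most four steps on average. From then on use the same randomness. The levels have met by the time the sum of the pushes reaches $\pm w$, which takes at most $w^2$ nonzero pushes on average, whatever their bias. A driver cycle from $0$ to $0$ has mean length at most $2$ and gives a push with probability at least $2\eta$. So the mean meeting time is at most $4+w^2/\eta\le\tau/2$, as required.

**The derivative.** Suppose that the labels $\pm1$ have frequencies $\eta(1\pm\delta)/(1-2q)$. In one driver cycle, the level is pushed by $\pm1$ with probability $\eta\big((1\pm\theta)^j+1\pm\delta\big)$. The push occurs at the end of the cycle, and the cycle length is independent of the initial level. The stationary law of the level is therefore proportional to $e^{ui}$, where
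$$u=\log\frac{(1+\theta)^j+1+\delta}{(1-\theta)^j+1-\delta}.$$

Let $F(u)$ be the mean of $f$ under this law. The function $F$ is even and satisfies $|F'''|\le Cw^3$. Since $w\ge3$,
$$F''(0)=\frac{\operatorname{Var}\big((i-\bar\imath)^2\big)}{w^2}=\frac{(w^2-1)(w^2-4)}{180w^2}\ge\frac{w^2}{400}.$$
At $\theta=0$ we have $u=\log\frac{2+\delta}{2-\delta}$ and $\partial_\theta u=4j/(4-\delta^2)$. Hence $\gamma'$ is odd in $\delta$, and $\gamma'\ge jw^2\delta/800$ for $0\le\delta\le c/w$.

**Indistinguishability.** Take $\delta=c_0(n\eta)^{-1/2}\le c_0/(2w)$, with $c_0$ a small universal constant. Under the two priors, the labels are independent and have the above frequencies as their probabilities, with $\delta$ and $-\delta$ respectively. The derivative is continuous in the empirical frequencies. So for large $B$, the first condition of the testing principle holds with $d=jw^2\delta/1600$.

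Each call depends on the labeling only through the label of one cell. In order of first use, these labels are independent and identically distributed. The Kullback–Leibler divergence per label is
$$\frac{2\eta\delta}{1-2q}\log\frac{1+\delta}{1-\delta}\le10\eta\delta^2.$$
Over $100n$ calls it is at most $1000c_0^2\le1/2$, so Pinsker's inequality gives the second condition. Finally,
$$d^2\ge\frac{cj^2w^4}{n\eta}=\frac{cj^2w^2\tau}{4n}.\qquad∎$$

### 6.7 Proof of Theorem 3

We hide a weak, long memory inside a chain that mixes in one step. Hidden memory also underlies the off-policy lower bounds of [12]. Sensing the bias of a coin through small rotations appears in [1].

**A hidden chain.** Let $j=a^2$ be the largest square with $(40j)^j\le5\sqrt n$, so that $j\ge c\log n/\log\log n$. Put $\lambda=1/(40j)$, and choose $\varepsilon\in(0,1]$ with $\varepsilon\lambda^j=1/(5\sqrt n)$.

Identify $\mathbb C$ with $\mathbb R^2$. The hidden state consists of registers $Z^1,\dots,Z^j$. Register $Z^v$ takes values in the lattice $(\lambda/a)^v\mathbb Z[\mathrm i]$, inside the square $[-1-4\lambda,1+4\lambda]^2$. Set $Z^0\equiv\beta\in\{-1,1\}$.

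In one step, draw independently a sign $s$ with mean $\theta$, a bit $y$ with mean $\frac12+\frac\varepsilon{20}\operatorname{Im}Z^j$, and noises $\zeta^v$ uniform on the $v$th lattice inside $[-1,1]^2$. Then update all registers simultaneously:
$$Z^v\leftarrow\lambda(1+\mathrm is/a)\,Z^{v-1}+\zeta^v.$$
The first term lies in the $v$th lattice and has modulus at most $4\lambda$, so the update is well defined.

Let $f=y$. In stationarity, $\mathbb EZ^j=\beta\lambda^j(1+\mathrm i\theta/a)^j$. Therefore
$$\gamma'=\frac{\beta\varepsilon\lambda^ja}{20}=\frac{\beta\sqrt j}{100\sqrt n}.$$

**Hiding the registers.** Give each hidden state $B$ names, using a uniformly random balanced partition of a fixed set of names. The visible state is $(s,y,\text{name})$, where the name is uniform among those of the new hidden state.

The likelihood ratio is $1+\theta s$ for both values of $\beta$. Counting lattice points gives
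$$|\mathcal X|\,P(x,x')\le1.2\,(1+4\lambda)^{2j}\le3/2.$$
So there is an envelope of mass $3/2$, and any two rows overlap in mass at least $1/2$. The family belongs to $\mathcal C(1,3/2)$.

Reveal the partition only as names are used. At most $200n$ names are used in $100n$ samples. Up to total variation $O(n^2/B)$, the experiment therefore follows two rules. An unseen name chosen by the algorithm receives an independent uniform hidden state. Every name returned by the simulator is uniform among the unseen names.

**Indistinguishability.** In this idealized experiment, also show the algorithm all the noises, and the hidden states of the unseen names it chooses. These variables, the signs and the returned names have the same conditional laws for $\beta=1$ and $\beta=-1$.

Given them, each seen name has one candidate hidden state for each $\beta$. By induction, the two candidates for $Z^v$ differ by at most $2\lambda^v(1+1/j)^{v/2}$. The two conditional means of an output bit thus lie in $[0.4,0.6]$ and differ by at most $\varepsilon\lambda^j/6$. By the chain rule, the divergence between the transcripts is at most
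$$100n\cdot\frac{(\varepsilon\lambda^j/6)^2}{0.24}\le\frac12.$$

By Pinsker's inequality, for large $B$ the actual transcripts are within total variation $3/4$. The testing principle gives mean squared error at least $cj/n$.

Finally, an unbiased estimator with bounded work and variance would achieve $O(1/n)$ by averaging, so none exists. ∎
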